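# Which Sequences Are Loss Barriers? A Lethargy Theorem for Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-hidden-layer ReLU networks on $\mathbb R^n$ with first-layer rows in the unit ball, an $\ell_1$ output penalty and a convex Lipschitz loss. Baturin proved that the barrier $\mathfrak b_m(\lambda)$ of a fixed sublevel is $O(m^{-1/(n-1)})$ in the width $m$. We ask which sequences $(\mathfrak b_m(\lambda))_m$ can occur for one distribution and one level. For $n=2$ the answer is complete: a nonnegative sequence occurs, term by term, if and only if it is $O(m^{-3})$. For the Huber loss the condition is $O(m^{-5})$. For $n\ge3$ every barrier sequence is $O(m^{-(n+1)/(n-1)})$, and every nonnegative sequence with a strictly larger decay exponent occurs from some width on. For $n\ge3$ we also construct one problem for which, at a level drawn uniformly from an interval, the events that the sublevel is connected at widths $2,3,\dots$ are independent and have probability $1/2$.

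## 1 Introduction

This paper studies an inverse problem for loss landscapes. If the data, the loss and the level are fixed and only the width varies, which sequences of barriers can be observed?

Freeman and Bruna [2] showed that sublevel sets of shallow ReLU networks become asymptotically connected. Baturin [1] carried their argument over to convex Lipschitz losses and measured the obstruction by a number $\mathfrak b_m(\lambda)$, the sublevel thickening. That work bounds $\mathfrak b_m(\lambda)$ by a power of $m$, proves that it eventually vanishes in dimension one, and reports a width transition in experiments. One might therefore expect each problem to have a decay exponent of its own, or a width beyond which the sublevel stays connected.

For best approximation, the corresponding question is settled by Bernstein's lethargy theorem [8]: every sequence decreasing to zero is the sequence of polynomial approximation errors of some continuous function. Barriers present a different difficulty. A lower bound needs only one deep trap. An exact value requires control of every point of the sublevel, and a trap built for one width must not obstruct any other width.

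We prove three results.

1. In the plane, the barrier sequences are exactly the nonnegative sequences that are $O(m^{-3})$. For the Huber loss they are exactly those that are $O(m^{-5})$ (Theorem 5.3).
2. In every dimension $n\ge3$, the exponent $(n+1)/(n-1)$ is the threshold for prescribing barriers freely. No barrier sequence exceeds this rate, and every sequence with a larger decay exponent is realized at all large widths (Theorems 5.1 and 5.5).
3. Irregularity does not require a specially chosen level. One problem in $\mathbb R^3$ displays every pattern of connected and disconnected widths as the level varies, and a random level produces independent fair coin flips (Theorem 6.1).

These are statements about population objectives with constructed distributions. They do not concern training dynamics.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the realization principle used in all three constructions. Section 5 studies barrier sequences, Section 6 treats random levels, and Section 7 records what remains open.

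## 2 Related Work

### 2.1 Sublevel-set topology

The closest work is Baturin [1], whose model, thickening and path lemmas we use. The device of freeing neurons and inserting a reference network goes back to Freeman and Bruna [2]. Venturi, Bandeira and Bruna [3] and Nguyen [4] obtain benign landscapes once the width exceeds an intrinsic dimension or the sample size. For weight-decayed empirical risk, Kim, Mishkin and Pilanci [5] describe critical widths at which the topology of the optimal set changes. They also show that all sublevels are connected once the width exceeds the sample size. Our distributions have infinite support, and we prescribe infinitely many barrier heights at once.

### 2.2 Bad minima at every width

Zimmermann, Grillo, Balakin and Loho [6] construct a planar teacher with spurious local minima at every width at least three. Huang, Pang, Wang and Lin [7] construct one target with attracting minima of every effective width. These results concern local minimality, which does not by itself give a positive barrier.

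### 2.3 Approximation theory

The question is modelled on Bernstein's theorem [8]. Our necessary condition adapts the use of Haussler's packing bound [9] in the zonoid approximation results of Matoušek [10] and Siegel [11]. We include it to show that the constructions are sharp.

Lemma 5.2 is a variant of classical uniqueness results for free-knot splines [12]. Its equally spaced least-squares spline also appears in [7], where it is attributed to Yarotsky. Lemma 4.3 is an exact-penalty argument [15]. The test functions in Lemma 5.4 follow the principle that limited-angle tomography detects oscillations in the observed directions [16].

## 3 Model and Quantities

Let $n\ge2$ and $d=n-1$. On $\mathcal W_m=(B_2^n)^m\times\mathbb R^m$, where $B_2^n$ is the closed unit ball, put
$$
\Phi_m(x)=\sum_{i=1}^m\theta_i(w_i^\top x)_+,\qquad
F_m(W,\theta)=\mathbb E\,\mathcal L(Y,\Phi_m(X))+\kappa\|\theta\|_1 .
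$$

**Assumption 3.1 (Problems).** A *problem* consists of a law $P$ of $(X,Y)$, a loss $\mathcal L$ and a number $\kappa>0$. As in [1], we require that $\mathbb E\|X\|^2$ and $\mathbb E|\mathcal L(Y,0)|$ be finite, that $\mathcal L$ be convex and $L$-Lipschitz in its second argument, and that the risk have a lower bound independent of $m$.

Our examples use the absolute loss $|u-y|$ or a Huber loss $H_\delta(u-y)$. Here $H_\delta(r)=r^2/2$ for $|r|\le\delta$, and $H_\delta(r)=\delta|r|-\delta^2/2$ otherwise. Write $e(l)=\min F_l$ and $e_\infty=\lim_l e(l)$. The letters $c,C$ denote positive constants independent of the width.

**Definition 3.2 (Barrier sequence).** Let $\Omega_m(\lambda)=\{F_m\le\lambda\}$. Its thickening is
$$
\mathfrak b_m(\lambda)=\sup_{\vartheta^A,\vartheta^B\in\Omega_m(\lambda)}\ \inf_\gamma\Big(\max_tF_m(\gamma(t))-\lambda\Big)_+,
$$
where $\gamma$ runs over paths from $\vartheta^A$ to $\vartheta^B$, and the empty supremum is zero. A *barrier sequence* is a sequence $(\mathfrak b_m(\lambda))_{m\ge2}$ with $\lambda>e_\infty$.

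We use three facts from [1].

- **(B1)** $F_m$ is continuous, and $\|\theta\|_1$ is bounded on $\Omega_m(\lambda)$ uniformly in $m$ [1, Lemma 3.1].
- **(B2)** All rows with $\theta_i\ne0$ can be brought to the unit sphere along a path that preserves the predictor and does not increase $F_m$ [1, Lemma 4.4].
- **(B3)** If $e(l)\le\lambda$, two points of $\Omega_m(\lambda)$ with at most $m-l$ nonzero output coefficients each are joined inside $\Omega_m(\lambda)$ [1, Theorem 4.2 with $r=0$].

**Lemma 3.3 (Zero thickening).** A nonempty $\Omega_m(\lambda)$ is connected if and only if $\mathfrak b_m(\lambda)=0$.

*Proof.* A connected sublevel lies in one component of the open set $\{F_m<\lambda+\varepsilon\}$, and that component is path connected. Conversely, if $\mathfrak b_m(\lambda)=0$, then $\Omega_m(\lambda)$ lies in one component of each $\Omega_m(\lambda+\varepsilon)$. It is the intersection of these nested compact connected sets. ∎

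## 4 A Realization Principle

We first show that neurons can be confined to chosen cones and charged a chosen cost. Call $U:\mathbb R^n\to\mathbb R$ a *potential* if
$$
U(v)=\int(v^\top x)_+\,d\sigma(x)
$$
for a finite signed measure $\sigma$ on the unit sphere. Let $\|U\|$ be the least total variation of such a measure. We need three sources of potentials.

- **(P1)** For a linear map $T$ we have $\|U\circ T\|\le\|T\|\,\|U\|$. A series of potentials with summable norms is a potential.
- **(P2)** An even, positively homogeneous function that is smooth away from $0$ is a potential. Indeed, every smooth even function on the sphere is the cosine transform of a continuous even function [13, Section 3.5].
- **(P3)** If $g$ is Lipschitz on a compact interval $I$ and $g'$ has bounded variation, then $v_1g(v_2/v_1)$ agrees with a potential on $\{v_1>0,\ v_2/v_1\in I\}$. This is Taylor's formula with integral remainder.

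**Definition 4.1 (Room model).** *Rooms* are finitely many full-dimensional polyhedral convex cones $K_k\subset\{v_1>0\}\cup\{0\}$. They meet pairwise only at $0$, and no facet hyperplane of a room meets the interior of a room. Put $K=\bigcup_kK_k$.

A *state* is a tuple $\mathbf v\in K^m$, and its neuron $i$ is *inactive* if $v_i=0$. Write $f_{\mathbf v}(x)=\sum_i(v_i^\top x)_+$ and $|\mathbf v|=\sum_i\|v_i\|$. A *room model* with exponent $p\in\{1,2\}$ is a function
$$
G(\mathbf v)=\int\operatorname{dist}\big(f_{\mathbf v}(x),[y_-,y_+]\big)^p\,dQ(x,y_-,y_+)+\sum_iU(v_i)+\text{const},
$$
where $Q$ is a finite measure with bounded support and $U$ is a potential. It is *coercive* if $G\to\infty$ as $|\mathbf v|\to\infty$, uniformly in $m$.

The thickening of $G$ on $K^m$ is defined as in Definition 3.2. The proof of Lemma 3.3 applies to every coercive room model. Note also that $G$ is convex in the amplitudes of the neurons when their directions are fixed.

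**Theorem 4.2 (Realization).** Let $G$ be a coercive room model. There are a problem with compactly supported $P$ and a constant $c_0$ such that, for all $m$ and all $\lambda<G(0)$,

- $e(m)=\min_{K^m}G+c_0$;
- $\mathfrak b_m(\lambda+c_0)$ equals the thickening of $G$ on $K^m$ at level $\lambda$.

The loss is absolute if $p=1$, and Huber with a suitable threshold if $p=2$. The value of $\kappa$ may be prescribed.

*Proof.* Put $\lambda_0=G(0)$ and choose $T$ so that $G>\lambda_0$ when $|\mathbf v|\ge T$. By convexity, two points below the value of the zero network can be joined through that network without exceeding its value. So only values up to $\lambda_0$ matter.

*Step 1: the loss.* Up to additive constants,
$$
\begin{aligned}
\operatorname{dist}(u,[y_-,y_+])&=\tfrac12|u-y_-|+\tfrac12|u-y_+|,\\
\operatorname{dist}(u,[y_-,y_+])^2&=2H_\delta(u-y_-+\delta)+2H_\delta(u-y_+-\delta),
\end{aligned}
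$$
where the second identity holds for distances up to $2\delta$. Choose $\delta$ to cover all states with $|\mathbf v|\le T$, and substitute these expressions in $G$. By convexity along rays, $G$ still exceeds $\lambda_0$ on all other states.

The data term $\mathcal R$ is now Lipschitz in the vector of each neuron, whatever its output sign. Let $\Lambda$ be this Lipschitz constant plus $\|U\|$.

*Step 2: walls.* Let $V_0(v)=\sum_\xi(\xi^\top v)_+$, summed over the outward facet normals of all rooms. Each summand is linear on each room and lies above that linear function everywhere. If $l_k$ is the linear function equal to $V_0$ on $K_k$, Hoffman's bound [14] therefore gives
$$
V_0-l_k\ge c\operatorname{dist}(\cdot,K_k).
$$

For small $\eta$, the convex cones $K_k'=\{v:\operatorname{dist}(v,K_k)\le\eta v_1\}$ meet only at $0$. Choose smooth cutoffs $\rho_k\in[0,1]$ on the sphere, with disjoint supports in $\{v_1>0\}$ and with $\rho_k=1$ on $K_k'$. Let $g$ be the even homogeneous function given on $\{v_1\ge0\}$ by $\sum_k\rho_kl_k-(1-\sum_k\rho_k)\|v\|$. For large $C$, the potential
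$$
V=V_0-g+C(-v_1)_+
$$
is positive off $K$, and it equals the convex function $V_0-l_k$ on $K_k'$.

Let $p_k$ be the nearest-point projection onto $K_k$. Define
$$
\Pi v=\Big(1-\frac{\operatorname{dist}(v,K_k)}{\eta v_1}\Big)p_k(v)\quad\text{on }K_k'\setminus\{0\},\qquad \Pi v=0\quad\text{elsewhere}.
$$
This is a continuous retraction onto $K$ with $\|\Pi v\|\le\|v\|$. By convexity on $K_k'$, and by homogeneity elsewhere,
$$
\|v-\Pi v\|\le CV(v),\qquad V\big(v+\tau(\Pi v-v)\big)\le(1-\tau)V(v)\quad(0\le\tau\le1).\tag{1}
$$

*Step 3: descent into the rooms.* Put $U'=U+C(\Lambda+1)V$, with $C$ as in (1), and $\kappa=\Lambda+\|U'\|+1$. Define
$$
\widetilde F(W,\theta)=\mathcal R(\Phi_m)+\sum_i\theta_iU'(w_i)+\kappa\sum_i\big(|\theta_i|-\theta_i\|w_i\|\big).
$$
Treat the neurons one at a time.

- If $\theta_i<0$, scale it to zero. This lowers $\widetilde F$ by at least $|\theta_i|$.
- If $\theta_i\ge0$, put $v_i=\theta_iw_i$ and sphericalize as in (B2). This lowers $\widetilde F$ by $\kappa(\theta_i-\|v_i\|)$. Then move $v_i$ linearly to $\Pi v_i$, keeping the row on the sphere. By (1), this lowers $\widetilde F$ by at least $\|v_i-\Pi v_i\|$.

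None of these moves exceeds its initial value. The final state $\pi(\vartheta)=(\Pi((\theta_i)_+w_i))_i$ depends continuously on $\vartheta=(W,\theta)$, and
$$
\widetilde F(\vartheta)\ge G(\pi\vartheta)+\|\theta\|_1-|\pi\vartheta|\ge G(\pi\vartheta).
$$
In particular, $\widetilde F\le\lambda_0$ implies $\|\theta\|_1\le T':=(\Lambda+1)T$.

Every state $\mathbf v$ has a lift with $\theta_i=\|v_i\|$, at which $\widetilde F=G$ and which $\pi$ maps back to $\mathbf v$. A path of states lifts continuously through $\theta_i=\max(\|v_i\|,\varepsilon)$ and $w_i=v_i/\theta_i$, at an extra cost of at most $m\kappa\varepsilon$. Decreasing $\varepsilon$ to zero joins its endpoints to their exact lifts. Hence $\widetilde F$ and $G$ have the same minima and the same thickenings.

*Step 4: the distribution.* By (P2), $U'-\kappa\|\cdot\|$ is a potential. If $\sigma$ is its measure, then
$$
\widetilde F=\mathcal R(\Phi_m)+\int\Phi_m\,d\sigma+\kappa\|\theta\|_1 .
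$$
Add inputs with weight $|\sigma|/L$, where $L$ is the slope of the loss at infinity. Label them $-Y_0$ on the positive part of $\sigma$ and $Y_0$ on the negative part. Up to a constant, their loss is at least $\int\Phi_m\,d\sigma$. For large $Y_0$, equality holds whenever $\|\theta\|_1\le T'$. After subtracting a constant $c_0$, the resulting objective has the same sublevels as $\widetilde F$ up to $\lambda_0$.

Let $Z$ be the total weight of the data. Divide the weights by $Z$, and multiply inputs, labels and $\delta$ by $Z^{1/p}$. This gives a probability law with the same objective. Finally, multiplying the inputs and $\kappa$ by a common factor only rescales $\theta$. ∎

For $p=1$ we can also impose linear constraints. Let $t_k$ be the sum of the neurons in room $k$. If the hyperplanes $x_\alpha^\perp$ meet $K$ only at $0$, then finitely many conditions $f_{\mathbf v}(x_\alpha)=y_\alpha$ form a linear system $A\mathbf t=y$. We call the states that solve it *feasible*.

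**Lemma 4.3 (Exact constraints).** Let $G$ be a room model with $p=1$, and fix $\bar\lambda$. Suppose that the solutions $\mathbf t\in\prod_kK_k$ form a bounded set, that none has a zero component, and that one of them, $\mathbf o$, has all components interior. For large $M$, the model $G_M=G+M\|A\mathbf t-y\|_1$ is coercive and satisfies $G_M(0)>\bar\lambda$. Moreover, within $\{G_M\le\bar\lambda\}$:

1. Every state is joined to a feasible state by a nonincreasing path.
2. Suppose a path joins a feasible state with no inactive neuron to a state with an inactive neuron. Then a feasible path does the same, with no larger maximum and with no neuron changing rooms.

*Proof.* Put $E=A\mathbf t-y$. Boundedness gives $|\mathbf v|\le C(1+\|E\|_1)$. Linear images of polyhedral cones are closed, so an empty room forces $\|E\|_1\ge c$. For large $M$, therefore, $G_M$ is coercive and exceeds $\bar\lambda$ whenever a room is empty.

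Select one neuron in each room. Let $A^+$ be a right inverse of $A$ on its range, and fix a small $r>0$. For $E\neq0$, let $\mathbf v'$ be the state in which the selected neurons equal $\mathbf o-rA^+E/\|E\|_1$ and all others vanish. The state
$$
\mathbf v''=\frac{r\mathbf v+\|E\|_1\mathbf v'}{r+\|E\|_1}
$$
is feasible. On the segment from $\mathbf v$ towards $\mathbf v'$, until $\mathbf v''$ is reached, the violation falls at rate $r+\|E\|_1$. Meanwhile $G$ changes at rate at most $C(1+\|E\|_1)$. This proves assertion 1 for large $M$.

For assertion 2, stop the path when a neuron first vanishes, and select in each room a neuron that is still active then. The map $\mathbf v\mapsto\mathbf v''$ extends continuously by the identity at $E=0$. It gives the required path. ∎

## 5 Barrier Sequences

### 5.1 A necessary condition

**Theorem 5.1 (Maximal size).** For every problem and every $\lambda>e_\infty$,
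$$
\mathfrak b_m(\lambda)=O(m^{-1-2/d}).
$$
For a Huber loss, $\mathfrak b_m(\lambda)=O(m^{-2-3/d})$.

*Proof.* Put $p=1$ in general and $p=2$ in the Huber case. Fix $l$ with $e(l)\le\lambda$. Consider a point with $F_m\le\lambda+1$, unit active rows and at least $m/2$ active neurons. We remove one neuron at cost $O(m^{-p-(p+1)/d})$. By (B2) and (B3), at most $l$ repetitions at each endpoint then prove the theorem.

First minimize over coefficient vectors supported on the active set, moving along a segment. If a coefficient vanishes, we are done. Otherwise (B1) provides $cm$ neurons with a common sign, with $|\theta_i|\le C/m$, and with rows in a common open coordinate hemisphere.

Let $\nu$ be the average of the uniform law on the sphere and the law proportional to $\|x\|^pdP_X$; the case $X=0$ is trivial. For $w$ in the hemisphere, the half-spaces $\{x:w^\top x>0\}$ come from an affine family of dimension $d$, so their VC dimension is at most $d$. By Haussler's theorem [9], they are covered by $C\varepsilon^{-d}$ balls of radius $\varepsilon$ in $L^1(\nu)$. Hence $n+1$ of our rows have half-spaces within $Cm^{-1/d}$ of one another.

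These rows have Euclidean diameter at most $Cm^{-1/d}$. The set $S$ of inputs on which their activations disagree satisfies $\mathbb E[\|X\|^p;S]\le Cm^{-1/d}$.

Choose a nontrivial relation $\sum c_iw_i=0$ among them with $\sum c_i\le0$. Replace $|\theta_i|$ by $|\theta_i|+\tau c_i$, increasing $\tau$ until a coefficient vanishes. The penalty does not increase, and the coefficients move by $O(1/m)$. The change $\Delta$ of the predictor vanishes off $S$, and $|\Delta(x)|\le Cm^{-1-1/d}\|x\|$ on $S$.

In general the cost is at most $L\,\mathbb E|\Delta|$. For the Huber loss, minimality makes the initial derivative zero, so the cost is at most $\frac12\mathbb E\Delta^2$. ∎

### 5.2 The plane

The planar construction rests on a fitting problem with one stationary value for each number of knots. For $f(t)=\sum_ia_i(t-s_i)_+$ with $a_i\ge0$ and $s_i\in[0,1]$, put
$$
\mathcal B(f)=\int_0^1|f-t^2|^p\,dt+\int_1^2(f-t^2)_+^p\,dt .
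$$
The second integral makes $\mathcal B$ coercive in $\sum a_i$. Let $\eta_1=3/16$ and $\eta_2=1/6$.

**Lemma 5.2 (Stationary splines).** Suppose that $a_i>0$, that $0\le s_1<\dots<s_j<1$, and that no admissible variation of these parameters has negative derivative. Then
$$
\mathcal B(f)=\frac{\eta_p^{\,p}}{2p+1}\,(j+\sqrt{\eta_p})^{-2p}.\tag{2}
$$
This is also the minimum of $\mathcal B$ over splines with at most $j$ knots.

*Proof.* The case $j=0$ is immediate. Put $r=f-t^2$ and let $\psi$ be the derivative of the integrand with respect to $f$. It exists except at the finitely many zeros of $r$.

Stationarity gives $\int(t-s_i)_+\psi=0$. It also gives $\int_{s_i}^2\psi=0$, with $\le0$ in place of equality if $s_i=0$. Set $s_{j+1}=2$. Then $\psi$ is orthogonal to affine functions on each $[s_i,s_{i+1}]$ with $s_i>0$.

If $s_1=0$, these relations give $\int_0^{s_2}(a_1-t)\psi\le0$. This is impossible, because $r=t(a_1-t)$ on that interval. Hence $s_1>0$.

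On each interval $r$ is strictly concave and $\psi\not\equiv0$, so orthogonality forces the sign pattern $-,+,-$. Negative values of $\psi$ occur only in $[0,1]$. Thus $\psi=0$ on $(1,2]$, and we may reset $s_{j+1}=1$.

By convexity, $f$ is the best affine $L^p$ approximant of $t^2$ on each interval. On an interval of length $h$ and midpoint $t_0$, this means
$$
r=(\tfrac14-\eta_p)h^2-(t-t_0)^2 .
$$
The endpoint residuals are $-\eta_ph^2$, and the error is $\eta_p^ph^{2p+1}/(2p+1)$. Continuity of $f$ makes all the lengths equal, and $f(s_1)=0$ gives $s_1=\sqrt{\eta_p}\,h$. Hence $h=(j+\sqrt{\eta_p})^{-1}$. Adding the error on $[0,s_1]$ proves (2).

The spline just described is convex, so the value (2) is attained. Now take a minimizer with at most $j$ knots. Merge equal knots, and delete those with zero weight or at $s=1$. What remains is stationary, and (2) decreases in $j$. This proves the last assertion. ∎

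**Theorem 5.3 (Planar barrier sequences).** Let $n=2$ and let $(b_m)_{m\ge2}$ be nonnegative.

1. It is a barrier sequence if and only if $b_m=O(m^{-3})$. The absolute loss suffices.
2. It is a barrier sequence for a Huber loss if and only if $b_m=O(m^{-5})$.

*Proof.* Necessity is Theorem 5.1. For sufficiency, let $b_m=O(m^{-2p-1})$. Let $E_j$ be $C_1$ times the value (2), with $C_1$ so large that
$$
b_m\le E_{m-1}-E_m\le E_{m-2}-E_{m-1}\qquad(m\ge2).\tag{3}
$$

*The model.* Choose points $3=\sigma_1<\tau_2<\sigma_2<\tau_3<\cdots$ increasing to $4$, with $\tau_m-\sigma_{m-1}=\sigma_m-\tau_m=cm^{-3/2}$. Let $\omega$ interpolate linearly between the values
$$
\omega(\sigma_m)=-E_{m-1},\qquad\omega(\tau_m)=-E_{m-1}+b_m,\qquad\omega(4)=0 .
$$
Its slopes are $O(m^{-3/2})$, so $\omega'$ has bounded variation.

Fix $M>E_0$. Put $\widetilde\omega=\omega$ if $p=1$, and $\widetilde\omega=2M(1-\sqrt{1-\omega/M})$ if $p=2$. In both cases
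$$
\min_{\alpha\ge0}\big(M|\alpha-1|^p+\alpha\widetilde\omega(s)\big)=\omega(s),
$$
and the minimizer is positive and continuous in $s$.

Write neurons as $v=a(1,-s)$, so that the input $(t,1)$ returns $a(t-s)_+$. We use two rooms. Neurons with $s\in[0,1]$ are *knots*. Neurons with $s\in[3,4]$ are *selectors*, and they vanish for $t\in[0,2]$. The input $-(2,1)$ vanishes on knots and returns $\alpha_i=a_i(s_i-2)$ on a selector. By (P3),
$$
G=C_1\mathcal B(f)+M\Big|\sum_{\text{selectors}}\alpha_i-1\Big|^p+\sum_{\text{selectors}}\alpha_i\widetilde\omega(s_i)
$$
is a coercive room model. Its minimum at width $l$ is $E_{l-1}-E_0$, which has a negative limit. By Theorem 4.2, it remains to show that the thickening at level $0$ is $b_m$.

*Upper bound.* Let the reference state consist of one selector at $s=3$ with optimal amplitude. It has $G=0$. A state of $\{G\le0\}$ with an inactive neuron is joined to it inside that set: give the inactive neuron the reference direction, interpolate all amplitudes, and then transfer the amplitude to the first coordinate.

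Consider a path component of $\{G\le0\}$ in which no state has an inactive neuron. The function $G$ attains its infimum on this component. This is trivial if the infimum is $0$. Otherwise a minimizing sequence has a limit point with $G<0$, and a path-connected neighborhood of that point lies in the sublevel.

At such a minimizer the knots are distinct and none is at $1$, since otherwise one could be removed at no cost. There is a selector, because $M>0$. There is only one, because amplitude can be transferred to the selector with the smallest $\widetilde\omega$. Lemma 5.2 now gives
$$
G=E_{m-1}+\omega(s)\le0,
$$
which forces $s\le\sigma_m$. By (3), $\omega\le-E_{m-1}+b_m$ on $[3,\sigma_m]$. Slide the selector to $3$ with optimal amplitude, and then scale the knots to zero. This path reaches the reference state with $G\le b_m$.

*Lower bound.* Start with $m-1$ optimal knots and an optimal selector at $\sigma_m$, so that $G=0$. Suppose that a path to the reference state has $G<b_m$, and stop it when a neuron first vanishes.

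The selector cannot vanish, because $M>b_m$. Since $G\ge E_{m-1}+\omega(s)$, it cannot reach $\tau_m$ either. Thus $\omega(s)\ge-E_{m-1}$ throughout. At the stopping time there are at most $m-2$ knots, so $G\ge E_{m-2}-E_{m-1}\ge b_m$. This is a contradiction. ∎

**Remark (Approximation values do not determine barriers).** In this construction $e(l)-e_\infty=E_{l-1}$ for every sequence $(b_m)$ satisfying (3). Problems with identical approximation errors can therefore have unrelated barrier sequences.

### 5.3 Higher dimensions

For $n\ge3$ we build traps only for sparse sets of sizes, and obtain each width by combining a fixed number of them. The mean of each trap carries a code. One further neuron reads the sum of the codes and meets a hump of height $b_m$.

We begin with a single trap. Fix $d\ge2$, $R\ge2$ and $\varepsilon>0$. Consider finitely supported probability measures $\mu$ on the points $s=(\zeta,u)\in\mathbb R\times[-R,R]^{d-1}$. Bars denote means.

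Let $\xi\in\mathbb R^{d-1}$ have a smooth even density supported in $\|\xi\|_1\le1/R$. Let $t$ be independent of $\xi$ and uniform on $[-2,2]$, and put $\phi(s)=(\zeta+\xi^\top u-t)_+$.

Given $N\ge1$ and $\|u^*\|_\infty\le\frac12$, let $\mu^*$ be uniform on $N$ points that have mean $(0,u^*)$, lie within sup-distance $\frac12$ of it, and are $cN^{-1/d}$-separated. A translated piece of a grid will do. Define
$$
c_*=\int\mathbb E\phi\,d\mu^*,\qquad\Gamma(\zeta)=\max\{c_*,\ \zeta+3,\ 2\zeta+3-c_*\},
$$
$$
\mathcal D(\mu)=\mathbb E\Big|\int\phi\,d(\mu-\mu^*)\Big|,\qquad
\mathcal G(\mu)=\mathcal D(\mu)+\int(\zeta+3)_+\,d\mu-\Gamma(\bar\zeta).
$$

**Lemma 5.4 (Rigid cloud).** The following hold, with constants independent of $N$ and $u^*$.

- **(a)** $\mathcal G\ge0$. It vanishes at $\mu^*$, and on measures carried by $\{\zeta\le-3\}$ or by $\{\zeta\ge3\}$. If $\bar\zeta\le-3$ and $\mathcal G(\mu)=0$, then $\mu$ is carried by $\{\zeta\le-3\}$. If $|\bar\zeta|\le\frac12$, then $\mathcal G\ge\mathcal D$.
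- **(b)** $\mathcal D$ vanishes only at $\mu^*$. If $\mu$ has fewer than $N$ atoms, then $\mathcal D(\mu)\ge cN^{-1-2/d-\varepsilon}$.
- **(c)** $\|\bar u-u^*\|\le C\mathcal D(\mu)$.

*Proof.* (a) We have $\zeta\le\mathbb E\phi\le(\zeta+3)_+$, and the second inequality is strict for $\zeta>-3$. Also
$$
\mathcal D\ge\Big|\int\mathbb E\phi\,d\mu-c_*\Big|,\qquad\int(\zeta+3)_+\,d\mu\ge\bar\zeta+3 .
$$
These inequalities bound $\mathcal D+\int(\zeta+3)_+d\mu$ below by each of the three terms in $\Gamma(\bar\zeta)$. When $\bar\zeta\le-3$ we have $\Gamma(\bar\zeta)=c_*$, and the strict inequality gives the stated support property.

On the support of $\mu^*$ we have $|\zeta+\xi^\top u|\le1$. Together with Jensen's inequality, this gives $\frac12\le c_*\le\frac98$. Hence $\Gamma(\bar\zeta)=\bar\zeta+3$ for $|\bar\zeta|\le\frac12$. So $\mathcal G\ge\mathcal D$ in that range, and $\mathcal G(\mu^*)=0$.

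On $\{\zeta\le-3\}$ we have $\phi=0$, so $\mathcal D=c_*$. On $\{\zeta\ge3\}$ the function $\phi$ is affine and at least $\int\phi\,d\mu^*$, so $\mathcal D=\bar\zeta-c_*$. In both cases $\mathcal G=0$.

(b) Suppose that $\varphi_\xi$ is smooth, vanishes on $(-\infty,-2]$ and is affine on $[2,\infty)$. Taylor's formula gives
$$
\Big|\mathbb E\int\varphi_\xi(\zeta+\xi^\top u)\,d(\mu-\mu^*)\Big|\le4\sup_\xi\|\varphi_\xi''\|_\infty\,\mathcal D(\mu).\tag{4}
$$

Take an integer $k\ge2/\varepsilon$. Let $\varphi$ be the $k$th derivative of a function in $C_c^\infty(-1,1)$, with $\varphi(0)=1$, and put $g(s)=\mathbb E\varphi(\zeta+\xi^\top u)$. Then $g(0)=1$, and $g=0$ for $|\zeta|\ge1+\|u\|$. Integrating by parts $k$ times in $\xi$ gives $|g|\le C\|u\|^{-k}$. Hence $|g(s)|\le C\|s\|^{-k}$ on $\mathbb R^d$.

For an atom $s^*$ of $\mu^*$ and $0<\tau\le1$, inequality (4) yields
$$
\Big|\int g\big((s-s^*)/\tau\big)\,d(\mu-\mu^*)\Big|\le C\tau^{-2}\mathcal D(\mu).
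$$
If $\mathcal D=0$, letting $\tau\to0$ shows that $\mu$ gives mass $1/N$ to every $s^*$.

If $\mu$ has fewer than $N$ atoms, some $s^*$ is at distance at least $cN^{-1/d}$ from all of them. Take $\tau=c'N^{-1/d-1/k}$ with $c'$ small. The left side is then at least $1/(2N)$, which proves (b).

(c) Let $\varphi_0$ increase smoothly from $0$ to $1$ across $[-2,-1]$, and put $w(s)=1-\mathbb E\varphi_0(\zeta+\xi^\top u)$. This function vanishes on the support of $\mu^*$, so (4) gives $\int w\,d\mu\le C\mathcal D$.

Next put $\Sigma=\mathbb E\xi\xi^\top$ and $h(s)=\mathbb E[\xi\,(\zeta+\xi^\top u)\,\varphi_0(\zeta+\xi^\top u)]$. We claim that $\|h(s)-\Sigma u\|\le Cw(s)$. For $\zeta\le-3$ this holds because $h=0$ and $w=1$. For $\zeta>-3$ it holds because $|\zeta+\xi^\top u|\le4$ wherever $\varphi_0\neq1$. Applying (4) to each coordinate of $h$ now gives $\|\Sigma(\bar u-u^*)\|\le C\mathcal D$, and $\Sigma$ is invertible. ∎

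**Theorem 5.5 (Prescribed barriers in every dimension).** Let $n\ge3$ and $\gamma>(n+1)/(n-1)$. For every nonnegative sequence $b_m=O(m^{-\gamma})$ there are a problem with the absolute loss and a level $\lambda>e_\infty$ such that
$$
\mathfrak b_m(\lambda)=b_m\qquad\text{for all sufficiently large }m .
$$

*Proof.* Write $\gamma=1+2/d+4\varepsilon$. Fix integers $J\ge4/\varepsilon$ and $q\ge2$ with $\log(q+2)\le(1+\varepsilon)\log q$.

*Step 1: words and codes.* For $1\le j\le J$, a *$j$-word* is a sequence $(\delta_k)_{k\ge0}$ in $\{0,\dots,q\}$ whose support is a finite initial segment of the progression $k\equiv j\pmod J$. Its *size* is $\sum_k\delta_kq^k$. Its *code* is
$$
\sum_k\delta_k\,(q+2)^{-2-\lfloor k/(d-1)\rfloor}\,\mathbf e_{1+(k\bmod(d-1))}\in[0,\tfrac12]^{d-1},
$$
where the $\mathbf e_l$ are coordinate vectors. Number the nonzero $j$-words $i=1,2,\dots$ in order of increasing length.

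For $m\ge m_0$, write $m-J-1=\sum_{k<k_m}\delta_kq^k$ with digits in $\{1,\dots,q\}$ and $k_m\ge J$. This digit string splits into $J$ nonzero words, which we call *the words of $m$*. Their numbers $i$ are at most $Cm^{1/J}$. Let $u_m$ be the sum of their codes.

Any other choice of one word per class, with zero words allowed, first differs from this string at a position $k<k_m+J$. Its code sum is therefore at distance at least $(q+2)^{-3-k/(d-1)}$ from $u_m$. Since $q^{k_m-1}\le m$, this distance is at least $2h_m$, where
$$
h_m=c\,m^{-1/(d-1)-\varepsilon}.
$$
Because $1/(d-1)\le\min(1,2/d)$,
$$
\sum_mb_m/h_m<\infty,\qquad\sup_mb_m/h_m^2<\infty.\tag{5}
$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $\frac12$. Put
$$
B(u)=\sum_{m\ge m_0}b_m\,\chi\big((u-u_m)/h_m\big).
$$
The summands have disjoint supports. Also fix a smooth even function $\beta$ with values in $[0,1]$, supported in $[-1,1]$, with $\beta(0)=0$ and $\beta(\frac12)=1$.

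*Step 2: rooms and constraints.* We use rooms $k=0,\dots,2J$. Room $2j$ is *slot $j$* and room $2j-1$ is *probe $j$*, for $1\le j\le J$. Room $0$ is *probe $0$*. They are defined by
$$
\frac{v_2}{v_1}\in[3k,3k+1],\qquad
\frac{v_3}{v_1}\in\begin{cases}[-2,-1]&\text{in slots,}\\ [1,2]&\text{in probes,}\end{cases}\qquad
\Big|\frac{v_l}{v_1}\Big|\le1\quad(l\ge4).
$$
The functional $\ell_j=v_2-(6j-1)v_1$ separates probe $j$ from slot $j$. The functional $\ell_0=2v_1-v_2$ is positive only on probe $0$.

Choose an interior vector $o_k$ in each room. Cut slot $j$ and probe $j$ by the level set of $\ell_j$ through their vector $o_k$. On each section use the coordinates $s=(z,u)\in\mathbb R\times\mathbb R^{d-1}$ obtained by evaluating $(-v_1,v_3,\dots,v_n)$ on $v-o_k$. In probes $1,\dots,J$, reverse the sign of all these coordinates.

Take the slot vectors long enough that their sections contain $[-2,2]^d$, and choose $R$ so that these sections lie in $[-R,R]^d$. Then take the probe vectors long enough that their sections contain $[-JR-1,JR+1]^d$.

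A neuron is a nonnegative multiple of a point of its section, so we regard it as an atom there. A state thus defines measures $\mu_j$ in the slots and $\nu_j$ in the probes.

We constrain $f_{\mathbf v}$, at the following inputs, to take the value it has when $t_k=o_k$ for all $k$.

- For each $j\ge1$, take $n$ independent inputs near $v_2-(6j-4)v_1$. They fix $\sum_{k\ge2j-1}t_k$, and hence every sum $t_{2j-1}+t_{2j}$.
- The inputs $\ell_0,\dots,\ell_J$ then fix all the masses.
- The inputs $v_3$ and $v_3+v_l/2$, for $l\ge4$, are positive exactly on the probes. They fix the last $d-1$ coordinates of the sum of all probe neurons.

Feasibility therefore means that all the measures have mass one and
$$
\bar s(\nu_j)=\bar s(\mu_j)\quad(1\le j\le J),\qquad\bar u(\nu_0)=\sum_{j=1}^J\bar u(\mu_j).
$$
These constraints satisfy the hypotheses of Lemma 4.3.

*Step 3: the objective.* Put $r_i=r_0i^{-2}$ for a small $r_0\le1/12$, and $\zeta_i=(z-1/i)/r_i$. The slabs $|\zeta_i|\le3$ are disjoint and lie in $z>0$. Let $\mu^*_{ji},\Gamma_{ji},\mathcal D_{ji},\mathcal G_{ji}$ be the objects of Lemma 5.4 in the variables $(\zeta_i,u)$, where $N$ and $u^*$ are the size and code of the $i$th $j$-word.

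Let $Z=\{0,1,\frac12,\frac13,\dots\}$ and $\operatorname{Var}\nu=\int\|s\|^2d\nu-\|\bar s(\nu)\|^2$. On feasible states define
$$
\begin{aligned}
G={}&\sum_{j=1}^J\sum_{i\ge1}r_i^2\Big(\mathcal D_{ji}(\mu_j)+\int(\zeta_i+3)_+\,d\mu_j-\int\Gamma_{ji}(\zeta_i)\,d\nu_j\Big)+\sum_{j=1}^J\int\operatorname{dist}(z,Z)^2\,d\nu_j\\
&+\int\Big(\beta(z)B(u)-D(|z|-1)_+^2\Big)\,d\nu_0-D\sum_{j=0}^J\operatorname{Var}\nu_j .
\end{aligned}
$$
We check that this is the restriction of a room model.

- *The terms $\mathcal D_{ji}$.* The linear extension of $z-1/i$ from slot $j$ is positive on all higher-numbered rooms and negative on all lower-numbered ones, uniformly in $i$. For small $r_0$ the same holds for the bounded inputs $r_i(\zeta_i+\xi^\top u-t)$. On feasible states the higher rooms contribute a constant, which we put in the label. So $r_i^2\mathcal D_{ji}$ is a data term of weight $r_i$, and these weights are summable.
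- *The terms $\|\bar s(\nu_j)\|^2$.* Inputs near $\ell_j$ return each coordinate of $\bar s(\nu_j)$, up to an affine change. Its square is a data term, because $\int_{-A}^A|a-y|\,dy=a^2+A^2$ for $|a|\le A$.
- *Integrands depending only on $z$.* These are differences of convex Lipschitz functions. The rooms have disjoint ranges of $v_2/v_1$, so (P3) applies.
- *The remaining integrands.* The function $\|s\|^2$ is covered by (P2) after a smooth cutoff. By (P1) and (P2), each $\beta(z)\chi((u-u_m)/h_m)$ extends to a potential supported in $\pm K_0$, with norm $O(1/h_m)$. The series converges by (5).

The terms without $D$ are bounded above on feasible states by a constant $C_0$. Choose $D\ge C_0+2$ so large that, for each $j$, the total integrand against $\nu_j$ is concave. This integrand includes $-D\|s\|^2$. Such a choice is possible by (5), since $\operatorname{dist}(z,Z)^2-z^2$ and $-\Gamma_{ji}$ are concave.

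Apply Lemma 4.3 with $\bar\lambda=1+\max b_m$, and then Theorem 4.2. We compute the thickening at level $0$.

When every probe holds a single neuron, write $(\hat z,\hat u)$ for the site in probe $0$. Then
$$
G=\sum_{j=1}^J\Big[\sum_ir_i^2\mathcal G_{ji}(\mu_j)+\operatorname{dist}(\bar z(\mu_j),Z)^2\Big]+\beta(\hat z)B(\hat u)-D(|\hat z|-1)_+^2 .\tag{6}
$$
By Lemma 5.4(a,b), the $j$th bracket is nonnegative, and it vanishes exactly when $\mu_j$ is some $\mu_{ji}^*$ or is carried by $\{z=0\}$. For the latter case, note that a zero with $\bar z=0$ is carried by every set $\{\zeta_i\le-3\}$, hence by $\{z\le0\}$.

*Step 4: upper bound.* We show that every feasible state of width $m$ with $G\le0$ reaches $\{G\le-2\}$ without exceeding $b_m$. This suffices, because Theorem 5.1 at level $-1$ joins all such endpoints below level $0$ once $m$ is large.

Suppose first that a probe contains atoms at distinct sites $s,s'$. Move $s$ to $s'+\tau(s-s')$, with $\tau$ increasing from $1$. Divide its mass by $\tau$ and give the remainder to $s'$. This preserves mass and mean, and by concavity it does not raise $G$.

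Move every atom of the probe to the boundary of its section in this way. On that boundary, $\|s-\bar s\|\ge1$ in probes $j\ge1$, and $\|s-\bar s\|^2+(|z|-1)_+^2\ge1$ in probe $0$. Hence $G\le C_0-D\le-2$.

An inactive neuron can serve as $s'$, with initial mass zero, and two neurons at one site can be merged. We may therefore assume that all neurons are active and at distinct sites, and that (6) holds.

If $|\hat z|\ge1$, move it outwards until $|\hat z|\ge2$. This does not raise $G$, and it gives $G\le-2$.

If $|\hat z|<1$, all terms of (6) vanish, and moving $\hat z$ outwards costs at most $B(\hat u)$. Suppose that $B(\hat u)>0$. Then $\beta(\hat z)=0$. At no cost, contract to the origin each $\mu_j$ that is carried by $\{z=0\}$, letting the probes follow.

Now $\hat u$ is a code sum. Either $B(\hat u)=0$, or the slots hold the clouds of the words of some $m'$. In the second case the state has exactly $m'$ neurons. Thus $m'=m$, and the cost is at most $b_m$.

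*Step 5: lower bound.* Let $i_1,\dots,i_J$ be the numbers of the words of $m$. Put $\mu_j=\mu^*_{ji_j}$, use one neuron per probe, and set $\hat z=0$. This state has $m$ active neurons and $G=0$. By Step 4, its existence also shows that level $0$ lies above the limiting minimum. For $m>m_0$, the sublevel contains the corresponding state for $m_0$, padded with inactive neurons.

Suppose that these two states are joined by a path with values below $b_m$. Lemma 4.3 gives a feasible path with $G<b_m$, on which (6) holds, and which ends when a slot neuron vanishes. Since $r_{i_j}^2\ge cm^{-\varepsilon}$,
$$
\varrho_m:=\max_j\frac{b_m}{r_{i_j}^2}=O(m^{-1-2/d-3\varepsilon})=o(h_m).
$$

Consider the times at which
$$
|\hat z|\le\tfrac12\quad\text{and}\quad|\bar\zeta_{i_j}(\mu_j)|\le\tfrac12\ \text{ for all }j.\tag{7}
$$
At such a time every term of (6) is nonnegative, and so is smaller than $b_m$. Consequently
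$$
\bar\zeta_{i_j}(\mu_j)^2<\varrho_m,\qquad\mathcal D_{ji_j}(\mu_j)<\varrho_m .
$$
For large $m$, Lemma 5.4(c) gives $\|\hat u-u_m\|\le h_m/2$. Thus $B(\hat u)=b_m$, which forces $\beta(\hat z)<1$. All inequalities in (7) are therefore strict. The set of times satisfying (7) is open and closed and contains the initial time, so it contains the final time.

At the final time some slot has fewer atoms than its cloud. Lemma 5.4(b) gives $\varrho_m\ge cm^{-1-2/d-\varepsilon}$, which is false for large $m$. ∎

## 6 One Problem with Every Connectivity Pattern

The constructions above single out one level. We now show that irregularity can occur throughout an interval of levels.

**Theorem 6.1 (Binary digits of the level).** For every $n\ge3$ there are a problem with the absolute loss and a number $\lambda_*>e_\infty+1$ with the following property. Let $\tau\in(0,1)$ have the nonterminating binary expansion $\sum_{k\ge1}2^{-p_k}$, with $p_1<p_2<\cdots$. Then, for every $m\ge2$,
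$$
\Omega_m(\lambda_*-\tau)\text{ is connected}\iff p_m=p_{m-1}+1 .
$$
In particular, every subset of $\{2,3,\dots\}$ is the set of connected widths at some level. If $\tau$ is uniform on $(0,1)$, connectivity at the different widths gives independent events of probability $\frac12$.

*Proof.* We may take $n=3$. For data in a subspace, projecting the rows onto that subspace is a deformation retraction that preserves $F_m$.

Use one room, consisting of the vectors $a(1,s)$ with $s\in[0,1]^2$, and identify a state with its measure $\mu$. Put
$$
g_k(s)=s_1^2-s_2-\Big(s_1-\frac1k\Big)^2,\qquad h_i=\frac1{2i}-\frac1{2i+1},\qquad\phi_i=i^2\Big(1+\frac{g_{2i}}{h_i^2}\Big)_+ .
$$
Each $g_k$ is affine. Define
$$
G=\sum_{i\ge1}2^{1-i}\Big[\Big(1-\int\phi_i\,d\mu\Big)_++\frac{i^2}{h_i^2}\sum_{|k-2i|\le1}\int(g_k)_+\,d\mu\Big]+\big(\mu([0,1]^2)-2\big)_+ .
$$
This is a coercive room model. To see this, write $r_+=(|r|+r)/2$ and absorb the polynomially growing input norms in the weights $2^{1-i}$. We study the level $2-\tau$.

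*Retraction.* Let $\Delta$ be the convex part of the square on which all $g_k\le0$. We claim that
$$
\phi_i(s)>0\ \text{ and }\ g_{2i\pm1}(s)\le0\quad\Longrightarrow\quad\frac1{2i+1}<s_1<\frac1{2i-1}.\tag{8}
$$
Otherwise the neighbor $k=2i\pm1$ on the side of $s_1$ would satisfy $g_k\ge g_{2i}+h_i^2>0$.

In the range (8), the largest $g_k$ has $|k-2i|\le1$. So if $s\notin\Delta$ and $\phi_i(s)>0$, one of these three functions is positive. When $s_2$ increases, the second term in the $i$th bracket then falls at least as fast as the first can rise. Raising every site vertically into $\Delta$ is therefore a deformation retraction that does not increase $G$. We may restrict to sites in $\Delta$.

*Reduction to sets.* By (8), the convex caps $\Delta\cap\{\phi_i>0\}$ are disjoint. Let $S$ be the set of caps that contain an active neuron. Then
$$
G\ge2-\sum_{i\in S}2^{1-i}.
$$
This value can be reached without exceeding the initial one. Remove the neurons outside the caps. Move those in cap $i$ to $(1/(2i),1/(2i)^2)$, where $\phi_i$ takes its maximum $i^2$ on $\Delta$, and merge them. Finally, interpolate the masses to $i^{-2}$, whose sum is below $2$. In particular the limiting minimum is $0$, and we take $\lambda_*=2+c_0$ in Theorem 4.2.

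Call $S$ a *cover* if $\sum_{i\in S}2^{1-i}\ge\tau$. The set $\{1\}$ is a cover. As in Theorem 5.3, all states of the sublevel with an inactive neuron are therefore joined to one another. If no inclusion-minimal cover has $m$ elements, every state can free a neuron, and the sublevel is connected.

Conversely, let $S$ be a minimal cover with $m$ elements. The states occupying exactly $S$ form an open subset of the sublevel, because all $m$ neurons are in use. This subset is also closed: a limit state occupies a subset of $S$, and that subset must be a cover. It is nonempty and omits the one-neuron state in cap $1$. Hence the sublevel is disconnected.

*Minimal covers.* Index the caps by their exponents $i-1\ge0$. Let $p$ be the first exponent at which a finite cover differs from $\{p_1,p_2,\dots\}$. Then $p$ belongs to the cover, since otherwise its sum would be below $\tau$. Moreover, $p$ and the exponents $p_k<p$ already form a cover.

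The minimal covers with $m$ elements are thus exactly the sets $\{p_1,\dots,p_{m-1},p\}$ with $p_{m-1}<p<p_m$. Theorem 4.2 and Lemma 3.3 give the stated criterion. For uniform $\tau$, the gaps $p_m-p_{m-1}$ are independent, and each equals $1$ with probability $\frac12$. ∎

## 7 Discussion and Limitations

The barriers constructed here are not caused by the labeling of neurons. Each lower bound concerns the cost of reaching any state with an inactive neuron, and that set is invariant under permutations.

The characterization is complete only for $n=2$. For $n\ge3$ we determine the threshold exponent, but we do not decide whether every sequence that is $O(m^{-(n+1)/(n-1)})$ occurs. For the Huber loss in those dimensions we prove only the necessary condition. We also do not know whether Theorem 6.1 has a planar analogue.

The distributions are compactly supported but highly structured. In particular, they use distant labels to offset the penalty. The results therefore limit what can follow from Assumption 3.1, and they leave room for regular behavior under stronger hypotheses on the data.

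## 8 Conclusion

In the plane, a size bound is the only restriction on a barrier sequence. In higher dimensions the same holds from some width on, up to an arbitrarily small loss in the exponent. A fixed problem need have neither a decay exponent nor a connectivity threshold, and for $n\ge3$ its sublevel can connect and disconnect infinitely often at almost every level of an interval.

## References

1. S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
2. C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.
3. L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *J. Mach. Learn. Res.* 20, 2019.
4. Q. Nguyen. On connected sublevel sets in deep learning. ICML, 2019.
5. S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. ICLR, 2025.6. J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
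7. L. Huang, L. Pang, T. Wang and J. Lin. Local attraction to every effective width in shallow ReLU regression. arXiv:2612.36301, 2026.
8. S. N. Bernstein. Sur le problème inverse de la théorie de la meilleure approximation des fonctions continues. *C. R. Acad. Sci. Paris* 206, 1938.
9. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
10. J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.
11. J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
12. D. L. Barrow, C. K. Chui, P. W. Smith and J. D. Ward. Unicity of best mean approximation by second order splines with variable knots. *Math. Comp.* 32, 1978.
13. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
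14. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
15. W. I. Zangwill. Non-linear programming via penalty functions. *Management Sci.* 13, 1967.
16. E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* 24, 1993.
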